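# A short proof of the continuity theorem for functional depths, with its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Nieto-Reyes and Battey on the continuity of six functional depths in the underlying distribution. Each depth is written in terms of events on which a Lipschitz function of the data is non-negative. One inequality, read off from the definition of the Prohorov metric, then treats all six at once. The assertions for the $h$-depth and the random Tukey depth are obtained in full. Those for the other four depths are false as printed, and we prove them at exactly those curves and distributions at which they are true. Upper semicontinuity of all six depths follows from the same inequality.

## 1 Introduction

This work concerns the stability of statistical depth for functional data. A depth $D(x,P)$ measures how central a curve $x$ is for a distribution $P$. In practice $P$ is replaced by an approximation built from finitely many, partially observed curves. One therefore needs to know whether $D(x,Q)$ is close to $D(x,P)$ when $Q$ is weakly close to $P$.

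Nieto-Reyes and Battey (2016), henceforth NRB, make this requirement the last of their six defining properties of functional depth, P-6. Their conclusions on partial observability and robustness rest on it. We take as their main theorem the result that examines P-6, their Theorem 4.8, which asserts the following.

* The $h$-depth, modified band depth, half region depth and modified half region depth satisfy P-6.
* The random Tukey depth satisfies it at continuous distributions, and along empirical distributions.
* The band depth satisfies it if the curves are restricted to be equicontinuous.

The proof in NRB has six separate parts. Between them, they use Fréchet differentiation, the portmanteau theorem, asymptotic tightness of processes indexed by a simplex, and a coupling in the Ky Fan metric. We replace these by a single lemma whose proof uses the definition of the Prohorov metric and Fubini's theorem. The lemma also proves Theorem 4.6 of NRB, on upper semicontinuity (P-4). The other four properties are not considered here.

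The statement needs a correction. **For the band and half region depths and their modified versions, the printed assertion is false** (Example 4.3), so it admits no proof. We give a condition on $(x,P)$ that is both necessary and sufficient for continuity. Every true instance of the printed theorem is thereby proved, with no equicontinuity assumption, and every other instance is disproved. Along empirical distributions, we prove convergence for all six depths without any condition.

Section 2 discusses earlier work and fixes notation. Section 3 defines the common form of the depths and states the lemma. Section 4 applies it to the six constructions. The proofs are collected in Section 5.

## 2 Background and notation

### 2.1 Earlier work and a heuristic explanation of the argument

In finite dimensions, weak continuity of a depth is usually obtained by assuming that certain boundaries carry no mass. See Dümbgen (1992) for the simplicial depth and Mizera and Volauf (2002) for the halfspace depth.

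In function spaces, consistency and weak continuity of integrated depths, a class that includes the modified band depth, were studied by Nagy, Gijbels, Omelka and Hlubinka (2016) and Nagy, Gijbels and Hlubinka (2016). Sufficiency of continuous marginals for such depths belongs to that line of work. Kuelbs and Zinn (2013) and Gijbels and Nagy (2015) exhibited failures of consistency for functional depths. The latter repaired the band depth by replacing its indicator with a continuous function of the distance to the band. Gijbels and Nagy (2017) re-examined the properties of NRB and showed that some are very hard for common depths to meet. We claim no priority for the observation that P-6 requires additional hypotheses.

The closest argument to ours, and the shortest of its kind that we know, is given for a metric version of the lens depth by Geenens, Nieto-Reyes and Francisci (2023, Sections 3.3 and 3.4 of the arXiv version). Assuming that ties have probability zero, they prove continuity in $x$ by trapping the depth between two values of a distribution function. They obtain continuity in $P$ separately, from weak convergence on the product space and the continuity set theorem.

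We use the same trapping idea, but apply it to $x$ and $P$ together. This makes the second step unnecessary and gives an explicit bound. To do so we change the distribution of one observation at a time, a device that goes back to Lindeberg and also occurs in NRB's treatment of the band depth. A translation argument then supplies the converse.

Heuristically, each depth records the probability that $x$ passes a test, such as lying in a random band. A small change in $P$ moves most curves slightly and a few curves arbitrarily. Apart from an event of small probability, it can therefore alter only those tests that were narrowly passed or narrowly failed. In the limit, only ties matter.

### 2.2 The functional framework

The space $(\mathfrak F,\|\cdot\|)$ is either a separable real Hilbert space $\mathbb H$ or the space $\mathcal C$ of continuous real functions on a compact set $\mathcal V\subset\mathbb R$, with the supremum norm. Lebesgue measure is $\lambda$, and $\lambda(\mathcal V)>0$. Real numbers are identified with constant functions, and inequalities between functions, strict or not, are to hold at every point of $\mathcal V$.

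Let $\mathcal P$ be the set of Borel probability measures on $\mathfrak F$. The curves $X,X_1,X_2,\ldots$ are independent with law $P$, and $P_n$ is the empirical measure of $X_1,\ldots,X_n$. With $A^\varepsilon$ the open $\varepsilon$-neighbourhood of $A$, the Prohorov distance $\rho(P,Q)$ is the infimum of those $\varepsilon>0$ for which

$$
Q(A)\le P(A^\varepsilon)+\varepsilon\quad\text{and}\quad P(A)\le Q(A^\varepsilon)+\varepsilon\qquad\text{for all Borel sets }A. \tag{2.1}
$$

On a separable metric space, $\rho$ metrises weak convergence (Dudley, 2002, Theorem 11.3.3). Nothing else from the theory of weak convergence is used. The two properties under study are as follows.

* **P-4.** For every $P$, the map $x\mapsto D(x,P)$ is upper semicontinuous.
* **P-6 at $(x,P)$.** $D(x,Q)\to D(x,P)$ as $\rho(Q,P)\to0$.

Property P-6 of NRB demands the second statement at every $(x,P)$. Their formulation allows $Q$ to be random, with convergence holding almost surely. That version follows by applying the statement above to each realisation.

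## 3 Formal definition of the margin form

**Definition 3.1.** Fix an integer $m\ge1$ and a random variable $W$ with values in a Borel set $\mathcal W\subset\mathbb R$. It is independent of the curves, and its law does not depend on $(x,P)$. A *margin* is a Borel function $g:\mathfrak F^m\times\mathcal W\to\mathbb R$ such that

$$
|g(z,w)-g(z',w)|\le\max_{i\le m}\|z_i-z_i'\|\qquad\text{for all }z,z',w. \tag{3.1}
$$

Write $g_x:=g(X_1-x,\ldots,X_m-x,W)$. A depth $D$ has *margin form* if, for a fixed finite family $\mathcal G$ of margins,

$$
D(x,P)=\min_{g\in\mathcal G}\Pr\{g_x\ge0\}\qquad\text{or}\qquad D(x,P)=\sum_{g\in\mathcal G}\Pr\{g_x\ge0\},
$$

where the sum has at most $m$ terms. Replacing "$\ge0$" by "$\ge t$" defines $D^t$. Replacing it by "$>0$" defines the *strict depth* $D^\circ$.

By continuity of probability along monotone sequences of events,

$$
D^{-r}(x,P)\downarrow D(x,P)\quad\text{and}\quad D^{r}(x,P)\uparrow D^\circ(x,P)\qquad\text{as }r\downarrow0. \tag{3.2}
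$$

**Lemma 3.2.** *Let $D$ have margin form. If $\|x-y\|\le\varepsilon$ and $\rho(P,Q)<\varepsilon$, then, with $r=(m+1)\varepsilon$,*

$$
D^{r}(x,P)-m^2\varepsilon\;\le\;D(y,Q)\;\le\;D^{-r}(x,P)+m^2\varepsilon. \tag{3.3}
$$

*Consequently, as $(y,Q)\to(x,P)$,*

$$
D^\circ(x,P)\le\liminf D(y,Q)\le\limsup D(y,Q)\le D(x,P). \tag{3.4}
$$

Taking $Q=P$ in the last inequality shows that every depth in margin form satisfies P-4.

## 4 A comparative study of the six depths

### 4.1 The constructions and their margins

Below, $T$ is uniform on $\mathcal V$ and independent of the curves, and $J\ge2$ is fixed.

*The $h$-depth* (Cuevas, Febrero and Fraiman, 2007). On $\mathbb H$, for fixed $h>0$,
$$D_h(x,P)=\mathbb E\exp\{-\|X-x\|^2/(2h^2)\}.$$
We omit the constant factor $(h\sqrt{2\pi})^{-1}$, which does not affect continuity. Let $R$ be independent of $X$, with $\Pr\{R\ge s\}=\exp\{-s^2/(2h^2)\}$ for $s\ge0$. Then $D_h(x,P)=\Pr\{R\ge\|X-x\|\}$.

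*The random Tukey depth* (Cuesta-Albertos and Nieto-Reyes, 2008). Let $\mathfrak U$ be a finite set of independent draws from a nondegenerate Gaussian measure $\mu$ on $\mathbb H$, held fixed thereafter. Then
$$D_{RT}(x,P)=\min_{u\in\mathfrak U}\min\bigl(\Pr\{\langle u,X-x\rangle\le0\},\ \Pr\{\langle u,X-x\rangle\ge0\}\bigr).$$
Rescaling a direction changes nothing, so we normalise each $u\in\mathfrak U$ to have norm one. The only property of $\mu$ we need is that $\mu\{u:\langle u,a\rangle=0\}=0$ for every $a\ne0$.

*The band depth and modified band depth* (López-Pintado and Romo, 2009). On $\mathcal C$, with $L_j=\min_{i\le j}X_i$ and $U_j=\max_{i\le j}X_i$ taken pointwise,
$$D_J(x,P)=\sum_{j=2}^J\Pr\{L_j\le x\le U_j\},\qquad D_{MJ}(x,P)=\sum_{j=2}^J\Pr\{L_j(T)\le x(T)\le U_j(T)\}.$$
Remark 5.1 covers a second possible reading of NRB's formula for $D_J$.

*The half region depth and modified half region depth* (López-Pintado and Romo, 2011). On $\mathcal C$,
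$$D_{HR}(x,P)=\min\bigl(\Pr\{X\le x\},\ \Pr\{X\ge x\}\bigr),$$
$$D_{MHR}(x,P)=\min\bigl(\Pr\{X(T)\le x(T)\},\ \Pr\{X(T)\ge x(T)\}\bigr).$$

Let $\mathcal D$ be the set of these six depths. Table 1 restates their definitions, using
$$b_j(z,v):=\min\Bigl\{\max_{i\le j}z_i(v),\ -\min_{i\le j}z_i(v)\Bigr\}.$$

**Table 1.** The six depths in margin form. The sign $\sigma$ ranges over $\{-1,1\}$.

| Depth | $m$ | $W$ | Margins | Combined by |
|---|---|---|---|---|
| $D_h$ | $1$ | $R$ | $w-\lVert z_1\rVert$ | single term |
| $D_{RT}$ | $1$ | unused | $\sigma\langle u,z_1\rangle$, $\ u\in\mathfrak U$ | minimum |
| $D_J$ | $J$ | unused | $\min_v b_j(z,v)$, $\ 2\le j\le J$ | sum |
| $D_{MJ}$ | $J$ | $T$ | $b_j(z,w)$, $\ 2\le j\le J$ | sum |
| $D_{HR}$ | $1$ | unused | $\min_v\sigma z_1(v)$ | minimum |
| $D_{MHR}$ | $1$ | $T$ | $\sigma z_1(w)$ | minimum |

Every entry is continuous in $(z,w)$. Each satisfies (3.1), because norms, evaluations and inner products with unit vectors are 1-Lipschitz, and maxima, minima and sign changes preserve this property.

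### 4.2 A depth-wise analysis of continuity

**Theorem 4.1** [Properties P-4 and P-6. General criterion]. *Every $D\in\mathcal D$ satisfies P-4. For each $x\in\mathfrak F$ and $P\in\mathcal P$, the following are equivalent:*

* (a) *$D$ satisfies P-6 at $(x,P)$;*
* (b) *$D(\cdot,P)$ is continuous at $x$;*
* (c) *$D^\circ(x,P)=D(x,P)$.*

Thus a discontinuity in the distribution can always be detected by translating the data. Spelling out (c), and adding the empirical case, gives the corrected form of NRB's theorem.

**Theorem 4.2** [Property P-6. Continuity in $P$].

1. *$D_h$ satisfies P-6 at every $(x,P)$.*
2. *If $P$ has no atoms then, for almost every draw of $\mathfrak U$, $D_{RT}$ satisfies P-6 at $(x,P)$ for all $x$.*
3. *Each of $D_{MJ}$ and $D_{MHR}$ satisfies P-6 at $(x,P)$ if and only if $\Pr\{X(v)=x(v)\}=0$ for $\lambda$-almost every $v$.*
4. *$D_{HR}$ satisfies P-6 at $(x,P)$ if and only if $D_{HR}(x,P)=\min(\Pr\{X<x\},\Pr\{X>x\})$.*
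5. *$D_J$ satisfies P-6 at $(x,P)$ if and only if $\Pr\{L_j\le x\le U_j\}=\Pr\{L_j<x<U_j\}$ for $2\le j\le J$.*
6. *For every $D\in\mathcal D$, $x$ and $P$, we have $D(x,P_n)\to D(x,P)$ almost surely.*

Part 2 uses the weakest usual meaning of a continuous distribution. As in NRB's argument, it relies on the directions being drawn at random. The next two examples show that the conditions in parts 3 to 5 can fail.

**Example 4.3.** Let $x=0$, let $P$ be the point mass at $0$, and let $Q_n$ be the point mass at the constant function $1/n$. Then $\rho(Q_n,P)\to0$ and
$$D_J(0,P)=D_{MJ}(0,P)=J-1,\qquad D_{HR}(0,P)=D_{MHR}(0,P)=1,$$
whereas all four depths vanish at $(0,Q_n)$. The curves involved form a compact equicontinuous family. Moreover $P\{x\}=1$, so discarding a $P$-null set of curves does not rescue the printed statement.

**Example 4.4.** For $D_J$ and $D_{HR}$, even equicontinuity together with continuous marginals is insufficient. On $\mathcal V=[0,1]$, let $X(v)=S|v-A|$, where $A$ is uniform on $[0,1]$ and $S$ is an independent fair sign. The paths are 1-Lipschitz and every $X(v)$ has a density. Each path stays on one side of zero and touches it, so $D_{HR}(0,P)=1/2$ and $D_{HR}^\circ(0,P)=0$. Likewise $\Pr\{L_2\le0\le U_2\}=1/2$ and $\Pr\{L_2<0<U_2\}=0$. Both depths therefore violate P-6 at $(0,P)$.

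### 4.3 Implications for applications

Suppose that the empirical measure $\widetilde P_n$ of reconstructed curves converges weakly to $P$ almost surely. By Theorem 4.1, $D(x,\widetilde P_n)\to D(x,P)$ almost surely wherever (c) holds. Where (c) fails, weak convergence alone cannot ensure this.

The following complement is not needed for the theorems above. It shows that, for any $P$, the depths on $\mathcal C$ satisfy (c) on a dense set of curves. It also shows that Lemma 3.2 gives convergence uniformly in $x$ under the customary hypotheses.

**Corollary 4.5.**

1. *For $D\in\{D_J,D_{MJ},D_{HR},D_{MHR}\}$ and any $(x,P)$, P-6 holds at $(x+c,P)$ for all but countably many $c\in\mathbb R$.*
2. *We have $\sup_x|D(x,Q)-D(x,P)|\to0$ as $\rho(Q,P)\to0$ in the following cases: for $D_h$, always; for $D_{RT}$, if $\langle u,X\rangle$ has no atoms for each $u\in\mathfrak U$; for $D_{MJ}$ and $D_{MHR}$, if $X(v)$ has no atoms for almost every $v$.*

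## 5 Proofs

**Proof of Lemma 3.2.** If $f:\mathfrak F\to\mathbb R$ is 1-Lipschitz, then $\{f\ge t\}^\varepsilon\subset\{f\ge t-\varepsilon\}$. Hence (2.1) gives

$$
Q\{f\ge t\}\le P\{f\ge t-\varepsilon\}+\varepsilon\qquad(t\in\mathbb R). \tag{5.1}
$$

Fix a margin $g$. Let $p_k(t)$ be the probability that $g_y\ge t$ when the $m$ curves are independent, the first $k$ with law $P$ and the others with law $Q$. Apply (5.1) to the $k$th curve, holding $W$ and the other curves fixed, and integrate. This gives $p_{k-1}(t)\le p_k(t-\varepsilon)+\varepsilon$. Since $|g_y-g_x|\le\varepsilon$ by (3.1),

$$
p_0(t)\le p_m(t-m\varepsilon)+m\varepsilon\le\Pr\{g_x\ge t-r\}+m\varepsilon .
$$

Taking the minimum or the sum over $\mathcal G$ yields $D^t(y,Q)\le D^{t-r}(x,P)+m^2\varepsilon$. The choice $t=0$ is the upper bound in (3.3). Exchanging $(x,P)$ with $(y,Q)$ and choosing $t=r$ gives the lower bound. Finally, (3.4) follows from (3.2) on letting $\varepsilon\downarrow0$. ∎

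**Proof of Theorem 4.1.** Property P-4 and the implication (c)⇒(a) are contained in (3.4).

For (a)⇒(b), let $P_{X-a}$ be the law of $X-a$, where $a\in\mathfrak F$. Then $D(x+a,P)=D(x,P_{X-a})$ and $\rho(P_{X-a},P)\le\|a\|$. Let $a\to0$.

For (b)⇒(c), it suffices to show that $D(x,P)\le D^\circ(x,P)$.

*$h$-depth.* The variable $R$ has no atoms and is independent of $X_1$. So $\Pr\{g_x=0\}=0$, and (c) always holds.

*Random Tukey, half region and modified half region depths.* Given a margin $g$ in Table 1, let $e=\sigma u$ for $D_{RT}$, and let $e$ be the constant function $\sigma$ otherwise. Then $g_{x+\varepsilon e}=g_x-\varepsilon$, so for $\varepsilon>0$,
$$D(x+\varepsilon e,P)\le\Pr\{g_x\ge\varepsilon\}\le\Pr\{g_x>0\}.$$
Let $\varepsilon\downarrow0$, use (b), and minimise over $g$.

*Band and modified band depths.* Given a margin $g$ and $\varepsilon>0$, put $A=\{g_{x+\varepsilon}\ge0\}$ and $B=\{g_{x-\varepsilon}\ge0\}$. On $A\cap B$ the band contains both $x+\varepsilon$ and $x-\varepsilon$ (everywhere for $D_J$, at $T$ for $D_{MJ}$), so $g_x\ge\varepsilon>0$. On $A\cup B$ we have $g_x\ge-\varepsilon$, by (3.1). Summing the identity $\Pr(A)+\Pr(B)=\Pr(A\cap B)+\Pr(A\cup B)$ over $\mathcal G$ therefore gives
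$$D(x+\varepsilon,P)+D(x-\varepsilon,P)\le D^\circ(x,P)+D^{-\varepsilon}(x,P).$$
By (b) and (3.2), the limit as $\varepsilon\downarrow0$ is $2D(x,P)\le D^\circ(x,P)+D(x,P)$. ∎

**Proof of Theorem 4.2.** For parts 1 to 5 we evaluate condition (c).

*$h$-depth.* We have just seen that (c) always holds.

*Random Tukey depth.* As $P$ has no atoms, $X_1\ne X_2$ almost surely. By Fubini's theorem,
$$\int\Pr\{\langle u,X_1\rangle=\langle u,X_2\rangle\}\,\mu(du)=\mathbb E\,\mu\{u:\langle u,X_1-X_2\rangle=0\}=0.$$
An atom of $\langle u,X\rangle$ of mass $p$ would contribute $p^2$ to the integrand. Hence $\langle u,X\rangle$ has no atoms for $\mu$-almost every $u$. When all the directions in $\mathfrak U$ have this property, (c) holds for every $x$.

*Modified band and modified half region depths.* Put $p(v)=\Pr\{X(v)=x(v)\}$. Each of the two probabilities in $D_{MHR}$ exceeds its strict version by exactly $\mathbb E\,p(T)$, so $D_{MHR}-D_{MHR}^\circ=\mathbb E\,p(T)$. The $j$th margin of $D_{MJ}$ vanishes if $X_i(T)=x(T)$ for all $i\le j$, and only if this equality holds for some $i\le j$. Thus
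$$\mathbb E[p(T)^2]\le D_{MJ}(x,P)-D_{MJ}^\circ(x,P)\le J^2\,\mathbb E\,p(T).$$
For both depths, (c) is equivalent to $p=0$ almost everywhere.

*Half region and band depths.* A continuous function on the compact set $\mathcal V$ has a positive minimum if and only if it is positive everywhere. The conditions in parts 4 and 5 are therefore restatements of (c).

*Empirical distributions.* We use the classical subsequence argument. Fix $x$ and a margin $g$, and put
$$\psi(y_1,\ldots,y_m)=\Pr\{g(y_1-x,\ldots,y_m-x,W)\ge0\}\in[0,1].$$
The corresponding terms of $D(x,P)$ and $D(x,P_n)$ are
$$\theta=\mathbb E\,\psi(X_1,\ldots,X_m)\qquad\text{and}\qquad V_n=n^{-m}\sum_{i_1,\ldots,i_m\le n}\psi(X_{i_1},\ldots,X_{i_m}).$$
Expand $\mathbb E(V_n-\theta)^2$ as an average over $2m$ indices. The terms with all indices distinct vanish. The others are bounded by one and form a fraction $O(1/n)$ of the total. Hence $\sum_k\mathbb E(V_{k^2}-\theta)^2<\infty$, and $V_{k^2}\to\theta$ almost surely. Since $n^mV_n$ is non-decreasing and $(k+1)^2/k^2\to1$, the whole sequence converges. There are finitely many margins, so part 6 follows.

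The usual sample band depths average over distinct indices only. This changes $V_n$ by $O(1/n)$, so they have the same limit. ∎

**Proof of Corollary 4.5.** *Part 1.* For $D_J$, the equality $g_{x+c}=0$ forces $c$ to equal $\min_v(U_j-x)(v)$ or $\max_v(L_j-x)(v)$. For $D_{MJ}$, it forces $c$ to equal $(U_j-x)(T)$ or $(L_j-x)(T)$. The same statements with $j=1$ hold for $D_{HR}$ and $D_{MHR}$. These finitely many random variables have countably many atoms. For every other $c$, condition (c) holds at $(x+c,P)$.

*Part 2.* If $\rho(P,Q)<\varepsilon$, then (3.3) with $y=x$ gives
$$|D(x,Q)-D(x,P)|\le D^{-r}(x,P)-D^{r}(x,P)+m^2\varepsilon\le\sum_{g\in\mathcal G}\Pr\{|g_x|\le r\}+m^2\varepsilon.$$
For a real random variable $Y$, put $\omega_Y(r)=\sup_{a\in\mathbb Q}\Pr\{|Y-a|\le2r\}$. If $Y$ has no atoms, its distribution function is uniformly continuous, so $\omega_Y(r)\to0$ as $r\downarrow0$.

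Uniformly in $x$, the probability $\Pr\{|g_x|\le r\}$ is at most $\omega_R(r)$ for $D_h$, and at most $\omega_{\langle u,X\rangle}(r)$ for $D_{RT}$. For the two modified depths, $g_x$ is one of the numbers $\pm(X_i-x)(T)$, so the probability is at most
$$\frac{m}{\lambda(\mathcal V)}\int_{\mathcal V}\omega_{X(v)}(r)\,dv .$$
This tends to zero by dominated convergence. ∎

**Remark 5.1.** NRB describe the band through convex combinations of $X_1(v),\ldots,X_j(v)$. We have allowed the weights to depend on $v$, which gives the band of López-Pintado and Romo. If the weights are required to be constant, the band becomes the simplex $\operatorname{conv}(X_1,\ldots,X_j)$, and Example 4.3 is unchanged.

Theorem 4.1 and part 6 of Theorem 4.2 also hold under this reading. Take the margins $-\operatorname{dist}(0,\operatorname{conv}(z_1,\ldots,z_j))$, which satisfy (3.1) and give $D^\circ=0$. Only (b)⇒(c) needs a different proof. Choose linearly independent $e_1,\ldots,e_N\in\mathcal C$. For $\varepsilon>0$, a simplex with $j$ vertices contains at most $j$ of the affinely independent points $x+\varepsilon e_k$, so $\sum_{k\le N}D(x+\varepsilon e_k,P)\le J^2$. By (b), $N\,D(x,P)\le J^2$. As $N$ is arbitrary, $D(x,P)=0$.
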